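# Sign Reversal and the Limits of Conservative Inference in Switchback Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blanchet et al. (2026) call the alternating switchback experiment conservative. In a stochastically monotone Markov system it understates a beneficial effect, and in an Ornstein–Uhlenbeck (OU) system its Huber–White variance is too large. We determine how far these guarantees can be improved when the direction of the effect is unknown. We work in their model, with many intervals of fixed length, and allow every stationary, non-adaptive design that treats half of the intervals. First, we give an exact formula for the worst ratio of the limiting difference-in-means estimate to the true effect. For every periodic design this ratio is $-1$, and finite birth–death queues with nearly maximal effects approach it. Second, among ergodic designs, independent coin flipping is the only one whose one-sided Huber–White test keeps its asymptotic level for all harmful and null treatments in the model. It is also the only design attaining the least OU null variance of a sign-preserving stationary linear estimator. Third, for the difference in means we find the exact frontier between OU null variance and sign reversal. It is attained by flipping coins until a discounted treatment imbalance reaches a barrier.

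## 1 INTRODUCTION

A switchback experiment moves a whole system back and forth between two policies. The state of the system carries past assignments forward, so the difference-in-means (DM) estimator is biased for the long-run average treatment effect $\tau$.

Blanchet et al. (2026) identify the direction of this bias for the alternating design. If the dynamics are stochastically monotone and treatment dominates control, then for long enough intervals the estimator's mean is at most $\tau$. In an OU model they also show that the Huber–White (HW) formula overstates the variance. They suggest running the standard analysis first and accepting a positive result without further correction.

**The Launch Rule.** An experimenter may know that a policy pushes the system in one direction without knowing which. The usual rule launches the policy when the DM estimate exceeds a normal critical value times the HW standard error. For this rule to be safe, the standard error must be large enough when the policy does nothing. The estimate must also have the right sign when the policy does harm. Underestimating a beneficial effect does not guarantee the sign, because the estimate can fall below zero.

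**Main Contributions.** We ask which designs make the launch rule safe, and what that safety costs. Our results are asymptotic in the number of intervals. They concern stationary, non-adaptive designs with equal allocation.

- **Worst-Case Sign Reversal.** We give the infimum of the limiting estimate divided by $\tau$ for every design (Theorem 1). It does not depend on the interval length, the washout, or the mixing rate. Under any periodic design, some birth–death queue with rewards in $\{0,1\}$ has effect close to $1$ and estimate close to $-1$ (Theorem 2).
- **Uniqueness of Coin Flipping.** An ergodic design makes the launch rule asymptotically valid throughout the monotone model if and only if it is i.i.d. (Theorem 3).
- **A Bound for Linear Corrections.** No stationary linear estimator that preserves signs and is unbiased for instantaneous effects can beat the one-step prediction error in the OU null model. Only coin flipping attains this bound (Theorem 4).
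- **The Exact Trade-off.** For each permitted amount of reversal, a barrier design minimizes the OU null variance of the DM estimator (Theorem 5). The frontier has a closed form in the slow-mixing limit (Corollary 1).

**Related Work.** Three lines of work are relevant: sign preservation, switchback design, and restricted randomization.

It is known that independent assignment protects signs and that dependent assignment can reverse them. Leung (2024) proves the first fact and gives examples of the second for network exposure contrasts; see also Owusu and Avila Márquez (2026). Eckles et al. (2017) use monotone responses to compare the biases of designs. Johari et al. (2024) show that the naive test controls false positives for sign-consistent treatments under independent customer randomization. The sufficiency half of Theorem 3 is in the spirit of these results. To our knowledge, the necessity half, the exact reversal ratio, and the frontier are new. Our counterexamples are time-homogeneous monotone chains on the line, which cannot produce arbitrary potential outcomes.

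Bojinov et al. (2023), Hu and Wager (2022), and Sun et al. (2024) choose switchback designs to reduce estimation error. Hu (2026) optimizes random run lengths and notes that alternation fails against periodic baselines. Our systems have no external seasonality. The reversal comes entirely from their response to the treatment.

The tension between balance and predictability goes back to Blackwell and Hodges (1957) and Efron (1971). Our barrier design is a discounted version of the big stick design of Soares and Wu (1983). In that literature, predictability is exploited by a person who guesses the next assignment. We show that on the frontier a monotone queue does as much damage as the best guesser.

## 2 SWITCHBACK DESIGNS IN MONOTONE SYSTEMS

### 2.1 The Markov Model

We write $+$ (or $+1$) for treatment and $-$ (or $-1$) for control. A *system* consists of two Feller transition semigroups $P_\pm^t$ on a Borel set $\mathcal X\subseteq\mathbb R$ and two reward functions $r_\pm:\mathcal X\to[0,1]$. We write $\preceq$ for stochastic order.

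**Assumption 1** (Monotonicity). *For each policy $z$ and each $t$, both $r_z(x)$ and the law $P_z^t(x,\cdot)$ are non-decreasing in $x$.*

**Assumption 2** (Mixing). *There are invariant laws $\pi_\pm$ and constants $C\ge1$, $\lambda>0$ such that $\|P_z^t(x,\cdot)-\pi_z\|_{\rm TV}\le Ce^{-\lambda t}$ for all $x,t,z$.*

The effect is $\tau=\pi_+r_+-\pi_-r_-$. A system satisfying both assumptions is *beneficial* if $P_-^t(x,\cdot)\preceq P_+^t(x,\cdot)$ and $r_-(x)\le r_+(x)$ for all $x,t$. Up to rescaling of rewards, this is the model of Blanchet et al. (2026). The system is *harmful* if both inequalities are reversed. A *null* system has identical policies and belongs to both classes.

Replacing $x$ by $-x$ and each reward $r$ by $1-r$ exchanges the two classes. This *reflection* negates both the effect and its estimate.

### 2.2 Designs and Estimation

**Definition 1** (Design). *A design is a stationary sequence $Z=(Z_k)_{k\in\mathbb Z}$ in $\{\pm1\}$, drawn independently of the system's noise, such that $N^{-1}\sum_{k=0}^{N-1}Z_k\to0$ almost surely.*

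*Coin flipping* is the i.i.d. design. A *periodic design* repeats a fixed word with equally many signs of each kind, starting from a uniform phase. Alternation has period two.

The experiment starts from $X_0\sim\pi_-$ and applies $Z_k$ on $[kl,(k+1)l)$ for $0\le k<N$. With washout proportion $\rho\in[0,1)$, the outcomes are
$$I_k=\frac1{(1-\rho)l}\int_{(k+\rho)l}^{(k+1)l}r_{Z_k}(X_t)\,dt .$$
Let $N_z$ and $\bar I_z$ be the size and mean outcome of arm $z$. The DM estimator and its HW variance are
$$\hat\tau_N=\bar I_+-\bar I_-,\qquad \hat s_N^2=\sum_{z=\pm}N_z^{-2}\sum_{k:Z_k=z}(I_k-\bar I_z)^2 .$$
Both are set to zero if an arm is empty. For $\alpha\in(0,1/2)$, the rule *launches* when $\hat\tau_N>c_\alpha\hat s_N$, where $c_\alpha$ is the upper $\alpha$ quantile of $\mathcal N(0,1)$.

**Lemma 1.** *For every design and beneficial system, $D:=\lim_N\mathbb E\hat\tau_N$ exists and $|D|\le\tau$. If the design is ergodic and $\max_z\sup_{x,y}\|P_z^l(x,\cdot)-P_z^l(y,\cdot)\|_{\rm TV}<1$, then $\hat\tau_N\to D$ in probability.*

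Thus $D\le\tau$ holds for every design and interval length. Designs differ in how small $D$ can be. All proofs are in the appendix.

## 3 SIGN REVERSAL

Section 3.1 computes the worst value of $D/\tau$. Section 3.2 shows that large effects can be reversed, and Section 3.3 shows how much long intervals help.

### 3.1 The Worst-Case Ratio

The following class is a variant of the monotone read-once branching programs of Meka and Zuckerman (2013).

**Definition 2** (Monotone program). *Let $S_0=\{s_0\},S_1,\dots,S_{n-1},S_n=\{0,1\}$ be finite totally ordered sets. Let $A_{j,z}:S_{j-1}\to S_j$ be non-decreasing maps with $A_{j,-}\le A_{j,+}$. Then $F(z_1,\dots,z_n)=A_{n,z_n}\circ\cdots\circ A_{1,z_1}(s_0)$ is a monotone program.*

A threshold of a non-negatively weighted sum is a monotone program, with partial sums as states. The increasing function "$z_1=z_3=+$ or $z_2=z_4=+$" is not one. After two inputs it can leave two incomparable functions of the remaining inputs.

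The *reversal index* of a design is
$$R(Z)=\sup_{n,F}\ -2\,\mathbb E\big[Z_0F(Z_{-n},\dots,Z_{-1})\big],$$
where $F$ ranges over monotone programs.

**Theorem 1.** *For every design, $l>0$ and $\rho\in[0,1)$,*
$$\inf D/\tau=-R(Z),$$
*where the infimum is over beneficial systems with $\tau>0$. It is unchanged if we require a finite state space, a common $\{0,1\}$-valued reward, and Assumption 2 with $C=1$ and any prescribed $\lambda$.*

Two simpler quantities bracket $R$. For $a\in(0,1)$, define the *discounted imbalance*
$$L_k=\sum_{j\ge1}a^{j-1}Z_{k-j},\qquad L_{k+1}=aL_k+Z_k,\qquad |L_k|\le B:=\frac1{1-a}.$$
Let $R_a$ be the supremum of $-2\mathbb E[Z_0\mathbf 1\{L_0>c\}]$ over the points $c\in(-B,B)$ that are not atoms of $L_0$. Let $\Pi=\mathbb E\big|\mathbb E[Z_0\mid Z_{-1},Z_{-2},\dots]\big|$ be the design's *predictability*. Then
$$0\le R_a\le R\le\Pi\le1. \tag{1}$$
For the first inequality, let $c\uparrow B$ and note that equal allocation gives $\mathbb P(L_0=B)=0$. For the second, truncate the sum defining $L_0$. For the third, write $2\mathbb E[Z_0F]=\mathbb E[Z_0(2F-1)]$.

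### 3.2 Reversal of Large Effects in Queues

The systems used for Theorem 1 have small effects. To reverse large ones we use a *threshold queue*. This is a beneficial system whose two chains are irreducible birth–death chains on one finite set, with common reward $\mathbf 1\{x>c\}$.

**Theorem 2.** *Fix $l>0$, $\rho\in[0,1)$ and $\varepsilon>0$.*

*(a) For every design and $a\in(0,1)$, some threshold queue has $\tau\ge1-\varepsilon$ and $D\le-R_a+\varepsilon$.*

*(b) For every periodic design, some threshold queue has $\tau\ge1-\varepsilon$ and $D\le-1+\varepsilon$. In particular, $R=1$.*

**Remark 1.** Part (b) covers alternation, ABBA blocks, and repeated de Bruijn sequences of any order. One queue works for all starting phases. After reflection, a treatment that destroys almost all reward is launched with probability tending to one. The queue's size, rates, and mixing constants depend on the design and on $l,\rho,\varepsilon$.

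### 3.3 The Regime of Reversal

Long intervals leave the worst ratio unchanged, but they limit the size of an effect that can be reversed.

**Proposition 1.** *Fix $C\ge1$, $\lambda>0$ and $\rho\in[0,1)$, and use the alternating design. Let $\tau^*(l)$ be the supremum of $\tau$ over beneficial systems with these mixing constants and $D<0$. Then*
$$\lim_{l\to\infty}\frac{\log\tau^*(l)}{\lambda l}=-\frac{1+\rho}{2}.$$

## 4 DESIGNS THAT PRESERVE THE SIGN

We now show that the dependence which makes the HW variance too large always permits a sign reversal.

### 4.1 Variance under the Null

The *OU null* is the stationary process $dX_t=-\theta(X_t-\mu)dt+\sigma\,d\mathcal W_t$ under both policies, with reward $X_t$. Its bounded counterpart, the *two-state null*, flips between rewards $0$ and $1$ at rate $\theta/2$ and has mean $\mu=1/2$. The latter satisfies Assumption 2 with $C=1$ and $\lambda=\theta$.

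Both have autocorrelation $e^{-\theta|t|}$. With $a=e^{-\theta l}$, the covariances $\gamma_k=\operatorname{Cov}(I_0,I_k)$ therefore satisfy $\gamma_k=\gamma_1a^{k-1}>0$ for $k\ge1$.

**Lemma 2.** *In either null, $\hat\tau_N=\frac2N\sum_kZ_k(I_k-\mu)+o_p(N^{-1/2})$, and $N\hat s_N^2\to V_{\rm HW}:=4\gamma_0$ in probability. The variance of the leading term, multiplied by $N$, tends to*
$$V(Z)=V_{\rm HW}-8\gamma_1G(Z),\qquad G(Z):=-\mathbb E[Z_0L_0]. \tag{2}$$
*In the two-state null with an ergodic design, $\sqrt N\hat\tau_N\Rightarrow\mathcal N(0,V(Z))$.*

Alternation has $G=1/(1+a)$. This recovers the variance in Theorem 3 of Blanchet et al. (2026), who normalize by $N/2$.

### 4.2 Uniqueness of Coin Flipping

**Lemma 3.** *Let $W_0$ be an integrable, mean-zero random variable with $\mathbb E[W_0F(Z_{-n},\dots,Z_{-1})]\ge0$ for every monotone program $F$. Then $\mathbb E[W_0Z_{-j}]\ge0$ for all $j\ge1$. If all these moments vanish, then $\mathbb E[W_0\mid Z_{-1},Z_{-2},\dots]=0$.*

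Take $W_0=Z_0$. By (2), a design with $R=0$ has $V\ge V_{\rm HW}$, with equality only for coin flipping. This leads to the following characterization.

**Theorem 3.** *Fix $l,\lambda>0$, $\rho\in[0,1)$ and $\alpha\in(0,1/2)$. For an ergodic design, the following are equivalent.*

*(i) The design is coin flipping.*

*(ii) In every harmful system, including every null system, $\limsup_N\mathbb P(\text{launch})\le\alpha$.*

*(iii) The same bound holds in every finite-state harmful system with a common $\{0,1\}$-valued reward and mixing constants $(1,\lambda)$.*

**Remark 2.** By (iii), the conclusion holds however many mixing times each interval contains. Other designs can have $R=0$, but for them the interval-level HW variance is too small.

### 4.3 Linear Corrections

Blanchet et al. (2026) propose adjusting for serial dependence as future work. We bound what stationary linear adjustments can achieve.

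Let $(W_k)$ be square-integrable weights, jointly stationary with $Z$, with $(Z,W)$ drawn independently of the system's noise. Suppose $\mathbb EW_0=0$ and $\mathbb E[W_0Z_0]=1$, and set
$$\hat\tau^W_N=\frac2N\sum_{k=0}^{N-1}W_k(I_k-\mu).$$
The two constraints make this estimator unbiased for an instantaneous additive effect. Its mean does not depend on the centering constant $\mu$, which we allow to be the true null mean. Call $(Z,W)$ *sign-preserving* if $\lim_N\mathbb E\hat\tau_N^W\ge0$ in every beneficial system.

**Theorem 4.** *In the OU null, let $v=\operatorname{Var}(I_0\mid I_{-1},I_{-2},\dots)$. Every sign-preserving pair satisfies*
$$\lim_NN\operatorname{Var}(\hat\tau_N^W)\ge4v .$$
*A design admits sign-preserving weights that attain equality if and only if it is coin flipping.*

Up to boundary terms, the optimal estimator correlates each coin with the error in predicting that interval's outcome from earlier outcomes.

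## 5 THE VARIANCE–REVERSAL FRONTIER

We return to the DM estimator. Coin flipping has $R=0$ and $G=0$, while alternation has $R=1$ and the largest possible $G$. We now find the best designs in between.

**Definition 3** (Barrier design). *A barrier design has $\mathbb E[Z_0\mid Z_{-1},Z_{-2},\dots]=u(L_0)$ for an odd function $u$ such that, for some $b>0$, $u=0$ on $[0,b)$, $u(b)\in[-1,0]$, and $u=-1$ on $(b,\infty)$.*

Such a design flips a fair coin while $|L_k|<b$. Beyond the barrier it assigns the policy that opposes the imbalance.

**Theorem 5.** *Fix $\theta,l>0$, $\rho\in[0,1)$ and $\Delta\in(0,1)$, and let $a=e^{-\theta l}$. There is a barrier design $Z^*$ with $R_a=R=\Pi=\Delta$ such that, for every design $Z$,*
$$R_a(Z)\le\Delta\quad\Longrightarrow\quad V(Z)\ge V(Z^*).$$
*Hence $Z^*$ minimizes the OU null variance among designs with $D\ge-\Delta\tau$ in every beneficial system. Any design with smaller variance has $D<-\Delta$ in some threshold queue.*

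The proof first solves a control problem that penalizes predictability. The main step is to show that its dual certificate is an increasing function of $L_0$. It is therefore a mixture of thresholds, each of which a queue can implement.

Let $\varphi$ and $\Phi$ denote the standard normal density and distribution function.

**Corollary 1.** *Let $\theta l\to0$ with $\Delta/\sqrt{2\theta l}\to\delta\in(0,\infty)$. Let $y>0$ be the unique solution of $\varphi(y)/(2\Phi(y)-1)=\delta$. Then*
$$V(Z^*)/V_{\rm HW}\to1-2\delta y .$$

For example, halving the variance requires $y\approx1.40$ and $\Delta\approx0.25\sqrt{\theta l}$. When the noise mixes slowly, a small reversal allowance buys a large variance reduction.

## 6 CONCLUSION

In the monotone model, the limiting DM estimate never exceeds a beneficial effect, but it may have the wrong sign. Among stationary, ergodic, non-adaptive designs with equal allocation, only coin flipping makes the standard launch rule asymptotically valid for every harmful or null treatment. Any reduction of the DM estimator's OU null variance costs some sign reversal, and barrier designs pay the least.

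These are worst-case results, and our queues are tuned to the design. The frontier concerns null variance and does not optimize power against delayed effects. Outcome-adaptive designs and nonlinear estimators remain open.

# Appendix

We use the martingale central limit theorem in the following form (Billingsley, 1961). If $(M_k)$ is a stationary, ergodic, square-integrable martingale difference sequence, then $N^{-1/2}\sum_{k<N}M_k\Rightarrow\mathcal N(0,\mathbb EM_0^2)$.

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

Put
$$f_z=\frac1{(1-\rho)l}\int_{\rho l}^lP_z^tr_z\,dt,\qquad m_k=\pi_-P^l_{Z_{-k}}\cdots P^l_{Z_{-1}}f_{Z_0}.$$
The functions $f_z$ are non-decreasing, and $f_-\le f_+$. Letting $t\to\infty$ in the dominance condition gives $\pi_-\preceq\pi_+$. Both kernels preserve stochastic order, and $\pi_-\preceq\pi_-P_z^t\preceq\pi_+P_z^t\preceq\pi_+$. Hence $m_k$ increases to a limit $m=m(Z_0,Z_{-1},\dots)$ in $[\pi_-r_-,\pi_+r_+]$.

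Since $N_z/N\to1/2$, the bounded difference $\hat\tau_N-\frac2N\sum_kZ_kI_k$ tends to zero almost surely. Stationarity gives $\mathbb E[Z_kI_k]=\mathbb E[Z_0m_k]$. Therefore
$$D=2\mathbb E[Z_0m]=\mathbb E[m\mid Z_0=+]-\mathbb E[m\mid Z_0=-], \tag{3}$$
and $|D|\le\tau$.

Under the total variation condition, each interval contracts distances between laws by a fixed factor. So $\operatorname{Cov}(I_j,I_k\mid Z)$ decays geometrically in $|k-j|$, and $\mathbb E[I_k\mid Z]-m(Z_k,Z_{k-1},\dots)$ decays geometrically in $k$, both uniformly in $Z$. Chebyshev's inequality and the ergodic theorem give $\hat\tau_N\to D$ in probability. ∎

### A.2 Proof of Theorem 1

**Lower bound.** Define $\tilde m_k$ as $m_k$ with $f_-$ in place of $f_{Z_0}$. Then $Z_0m_k\ge Z_0\tilde m_k$.

Take $s_0\sim\pi_-$ and uniform variables $U_0,\dots,U_k$, independent of each other and of $Z$. Let $A_{j,z}(x)$ be the $U_j$-quantile of $P_z^l(x,\cdot)$, which is non-decreasing in $x$ and in $z$. Set
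$$F(z_1,\dots,z_k)=\mathbf 1\{f_-(A_{k,z_k}\circ\cdots\circ A_{1,z_1}(s_0))>U_0\}.$$
Almost surely $F$ is a monotone program: use the finitely many reachable points as states, and absorb the indicator into the last map. Averaging $F(Z_{-k},\dots,Z_{-1})$ over $(s_0,U)$ gives $\tilde m_k$.

The function $F$ is non-constant exactly when $F(+,\dots,+)-F(-,\dots,-)=1$. This has probability $\pi_-P_+^{kl}f_--\pi_-f_-\le\tau$. Constant functions are uncorrelated with $Z_0$. Hence $2\mathbb E[Z_0\tilde m_k]\ge-R\tau$, and (3) gives $D\ge-R\tau$.

**Construction.** Non-constant programs suffice in the definition of $R$. Indeed, the program $\mathbf 1\{Z_{-n}=+\}$ has value $-\mathbb E[Z_0Z_{-n}]$, and these values have Cesàro limit zero by equal allocation.

Fix a non-constant program $F$ of length $n$ and an integer $K>\lambda l$. Stretch $F$ to $J=nK$ steps. Step $1+(j-1)K$ applies $A_{j,\cdot}$, and every other step applies the identity. The state space consists of layers $0,\dots,J$ of the stretched program and one extra top state. Order the states first by layer and then within each layer.

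A Poisson clock ticks at rate $\nu=K/l$. Each tick is independently a *reset* with probability $\lambda/\nu$ and an *advance* otherwise.

- A reset sends every state to $s_0$.
- An advance performs the next program step, with the current policy as input. It sends layer $J$ and the top state to the top state.

The reward is $0$ below layer $J$, equals the program's output in layer $J$, and is $1$ at the top.

The reward and both moves are non-decreasing in the state, and the advance is non-decreasing in the policy. Resets couple all starting states at rate $\lambda$. The system is therefore beneficial with constants $(1,\lambda)$, and $m$ is the mean outcome of the chain run from the infinite past.

The layer process does not depend on the policy. The chain is in layer $J$ exactly when the last $J$ ticks were advances and the one before was a reset. Since $F$ is non-constant,
$$\tau=(\lambda/\nu)(1-\lambda/\nu)^J>0. \tag{4}$$

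This event is independent of the tick times. On it, the $j$th input was read at the $(n-j+1)K$-th most recent tick. The age of that tick has mean $(n-j+1)l$ and variance at most $nl^2/K$. So at each time $t\in(0,l)$, the inputs read were $Z_{-n},\dots,Z_{-1}$ with conditional probability tending to one as $K\to\infty$. Integrating over $t$ gives, uniformly in $Z$,
$$m=\text{constant}+\tau\big(F(Z_{-n},\dots,Z_{-1})+o(1)\big). \tag{5}$$
By (3), $D/\tau\to2\mathbb E[Z_0F]$. Taking the infimum over $F$ completes the proof. ∎

### A.3 Proof of Theorem 2

We first build a queue that follows two given maps while holding its reward nearly fixed within each interval. The approximation is a fluid limit in the style of Kurtz (1970), which we verify directly.

**Lemma 4.** *Let $\mathcal I=[x_-,x_+]$ have $c$ in its interior. Let $\Psi_\pm:\mathcal I\to\mathcal I$ be continuous and non-decreasing, with $\Psi_-(x)\le x\le\Psi_+(x)$. For every $\varepsilon>0$ there is a threshold queue on a grid of $\mathcal I$ containing $x_\pm$, with threshold $c$ and $\tau\ge1-\varepsilon$, having the following property. From any state $x$ and under either policy $z$, with probability at least $1-\varepsilon$,*
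$$|X_l-\Psi_z(x)|\le\varepsilon,\qquad\text{and}\qquad|I_0-\mathbf 1\{x>c\}|\le\varepsilon\ \text{ if }|x-c|>\varepsilon .$$

*Proof.* We construct the treatment chain. The control chain is constructed from $\Psi_-$ in the same way with the order reversed.

For small $\eta>0$, put $\tilde\Psi(x)=(1-2\eta)\Psi_+(x)+\eta x+\eta x_+$, and extend it to the left of $x_-$ with slope one. It is an increasing homeomorphism of $(-\infty,x_+)$ with $\tilde\Psi(x)>x$. It tends to $\Psi_+$ uniformly on $\mathcal I$ as $\eta\to0$.

Choose an increasing homeomorphism $T:[\tilde\Psi^{-1}(c),c]\to[0,l]$ with $T(\max\{c-\varepsilon,\tilde\Psi^{-1}(c)\})\le\eta l$. The rule $T\circ\tilde\Psi=T+l$ extends it to a homeomorphism from $(-\infty,x_+)$ onto $\mathbb R$. Define the flow $x(t)=T^{-1}(T(x)+t)$, with $x_+$ fixed. Then $x(l)=\tilde\Psi(x)$, and
$$x<c-\varepsilon\quad\Longrightarrow\quad x((1-2\eta)l)\le T^{-1}(l-\eta l)<c. \tag{6}$$

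On a uniform grid $x_-=x_0<\dots<x_K=x_+$, take the pure birth chain with mean holding time $T(x_{i+1})-T(x_i)$ at $x_i$ for $i\le K-2$. Use mean holding time one at $x_{K-1}$.

Fix $x'<x_+$. The passage time from $x_i$ to any higher point $x_j\le x'$ is a sum of independent exponentials with total mean $T(x_j)-T(x_i)$. Its variance is at most $T(x')-T(x_-)$ times the largest of their means, so it tends to zero uniformly as $K\to\infty$. The paths are increasing, and $x'$ can be taken arbitrarily close to $x_+$. Hence, for each $t$, $X_t-x(t)\to0$ in probability, uniformly over starting states.

Apply this at $t=l$ and $t=(1-2\eta)l$. By (6), a start below $c-\varepsilon$ gives $I_0\le2\eta/(1-\rho)$ with probability tending to one. A start above $c$ gives $I_0=1$. Taking $\eta$ small and then $K$ large yields the stated property with probability at least $1-\varepsilon/2$.

Finally, under both policies add rate $\eta'$ to every move between neighbors. This changes one-interval probabilities by at most $2\eta'l$. The resulting irreducible birth–death chains satisfy Assumptions 1 and 2. Treatment has larger birth rates and smaller death rates, so it dominates control. As $\eta'\to0$, $\pi_\pm$ converges to the point mass at $x_\pm$, the unique invariant law of the unperturbed chain. Thus $\tau\to1$. ∎

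**Part (a).** Apply Lemma 4 on $[-B,B]$ with $\Psi_z(x)=ax+z$ and a threshold $c$ that is not an atom of $L_0$. Then
$$\mathbb E|X_{(k+1)l}-L_{k+1}|\le a\,\mathbb E|X_{kl}-L_k|+(1+2B)\varepsilon .$$
So $\limsup_k\mathbb E|X_{kl}-L_k|=O(\varepsilon)$, and Markov's inequality gives
$$\limsup_k\mathbb E\big|I_k-\mathbf 1\{L_k>c\}\big|\le\mathbb P(|L_0-c|\le\varepsilon+\sqrt\varepsilon)+O(\sqrt\varepsilon).$$
Hence $D\to2\mathbb E[Z_0\mathbf 1\{L_0>c\}]$ as $\varepsilon\to0$. Now optimize over $c$.

**Part (b).** Let $(z_k)$ be the schedule and $p$ its period. We store its future in the digits of a number, as in the classical coding of expanding maps (Rényi, 1957):
$$\xi_k=-\sum_{j\ge0}3^{-j}z_{k+j}.$$
Then $1/2\le|\xi_k|<3/2$, the sign of $\xi_k$ is $-z_k$, and $\xi_{k+1}=3(\xi_k+z_k)$.

Let $\Xi$ be the finite set of these values, and let $\mathcal I=[\min\Xi,\max\Xi]$. Let $A_z(x)$ be the projection of $3(x+z)$ onto $\mathcal I$. Each $A_z$ is non-decreasing. It maps $\Xi$ into $\Xi$, because $A_z(\xi_k)$ is $\xi_{k+1}$ if $z=z_k$ and is an endpoint of $\mathcal I$ otherwise.

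Start an orbit of the maps $A_{z_k}$ at $\max\Xi$, at any time. It stays at or above $\xi_k$, so it merges with $\xi_k$ once $\xi_k=\max\Xi$. This takes at most $p$ steps. The same argument applies to an orbit started at $\min\Xi$.

For small $\eta>0$, let $Q:\mathcal I\to\mathcal I$ be continuous and non-decreasing, with $|Q(x)-x|\le\eta$ and with $Q=\xi$ within distance $\eta$ of each $\xi\in\Xi$. Both $3(x+1)-x$ and $x-3(x-1)$ are bounded below by a positive constant on $\mathcal I$. So $\Psi_z=A_z\circ Q$ satisfies the hypotheses of Lemma 4 when $\eta$ is small. Apply that lemma with $c=0$ and $\varepsilon<\min\{\eta,1/4\}$.

Start the queue at either endpoint at time $(k-p)l$. With probability at least $1-(p+1)\varepsilon$, it is within $\varepsilon$ of the deterministic orbit at each interval boundary, and $|I_k-\mathbf 1\{z_k=-\}|\le\varepsilon$. Thus
$$\big|\mathbb EI_k-\mathbf 1\{z_k=-\}\big|\le(p+2)\varepsilon .$$
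By monotonicity this holds from every intermediate state too. Hence $D\le-1+2(p+2)\varepsilon$, whatever the phase. Since $\varepsilon$ is arbitrary, the claim follows, and Theorem 1 gives $R=1$. ∎

### A.4 Proof of Proposition 1

At time $t$ into an interval with policy $z$, the mean reward differs from $\pi_zr_z$ by at most $\min\{\tau,Ce^{-\lambda t}\}$. With $t_0=\lambda^{-1}\log(C/\tau)$, integration gives
$$\frac D\tau\ge1-\frac{2\big((t_0-\rho l)^++1/\lambda\big)}{(1-\rho)l}.$$
For large $l$, $D<0$ therefore forces $t_0>(1+\rho)l/2-1/\lambda$. Equivalently, $\tau<Ce^{1-(1+\rho)\lambda l/2}$.

Conversely, fix $d\in((1+\rho)/2,1)$. Use the construction of Appendix A.2 for $F(z)=\mathbf 1\{z=+\}$, with $J=\lceil(\lambda l)^2\rceil$ steps and clock rate $\nu=J/(dl)$. By (4), $\log\tau=-d\lambda l+O(\log l)$.

The input is read at lag $dl+o_p(l)$. In the limit it therefore equals $-Z_0$ during the first fraction $d$ of the interval and $Z_0$ afterwards. Hence $D/\tau\to(1+\rho-2d)/(1-\rho)<0$. Let $d\downarrow(1+\rho)/2$. ∎

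## B Proofs for Section 4

### B.1 Proof of Lemma 2

Under the null, $(I_k)$ is independent of $Z$, and both $I_k$ and $I_k^2$ have geometrically decaying covariances. Each arm's centered sum is therefore $O_p(\sqrt N)$, and each arm's sample variance tends to $\gamma_0$. Together with $N_z/N\to1/2$, this proves the first two claims. The limiting variance of the leading term is $4\sum_{k\in\mathbb Z}\gamma_{|k|}\mathbb E[Z_0Z_k]$, which is (2).

In the two-state null, let $Y_k$ be the centered reward at time $kl$. Given the path up to time $kl$, the mean of $Y_{k+1}$ is $aY_k$, and the mean of $I_k-\mu$ is $\kappa Y_k$ for a constant $\kappa$. The variables $H_k=\kappa Y_k\sum_{j\ge0}a^jZ_{k+j}$ are bounded. The sequence $Z_k(I_k-\mu)+H_{k+1}-H_k$ is a stationary martingale difference sequence for the filtration generated by all of $Z$ and the past of $X$. It is ergodic, because $Z$ is ergodic and the independent process $X$ is mixing. The martingale central limit theorem applies. ∎

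### B.2 Proof of Lemma 3

The program $\mathbf 1\{Z_{-j}=+\}$ gives the first claim.

For the second, form $L_0$ with discount $1/3$ and put $H(c)=\mathbb E[W_0\mathbf 1\{L_0>c\}]$. Truncating $L_0$ shows that $H(c)\ge0$ whenever $c$ is not an atom. The function $H$ is right-continuous, and $\int_{\mathbb R}H(c)\,dc=\mathbb E[W_0L_0]=0$. So $H\equiv0$, which means $\mathbb E[W_0\mid L_0]=0$. With discount $1/3$, the number $L_0$ determines $Z_{-1},Z_{-2},\dots$. ∎

### B.3 Proof of Theorem 3

It is immediate that (ii) implies (iii).

**(iii) implies (i).** Suppose $R>0$. The construction of Appendix A.2 gives a system with $D<0$, and its resets verify the total variation condition of Lemma 1. Its reflection belongs to the class in (iii) and has $\hat\tau_N\to-D>0$ in probability. Since $\hat s_N\to0$, the launch probability tends to one. This contradicts (iii), so $R=0$.

Lemma 3 now gives $\mathbb E[Z_0Z_{-j}]\ge0$ for every $j\ge1$. Suppose one of these is positive. Then $V>V_{\rm HW}$ in the two-state null with $\theta=\lambda$. By Lemma 2, the launch probability tends to $1-\Phi(c_\alpha\sqrt{V_{\rm HW}/V})>\alpha$, again a contradiction. All these moments therefore vanish, and Lemma 3 gives $\mathbb E[Z_0\mid Z_{-1},Z_{-2},\dots]=0$. A stationary sign sequence with this property is i.i.d.

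**(i) implies (ii).** Under coin flipping, $(X_{kl})$ is a Markov chain with kernel $\bar P=(P_+^l+P_-^l)/2$. We have $\bar P^j\ge2^{-j}P_-^{jl}$. By Assumption 2, some power of $\bar P$ is therefore a strict contraction in total variation, and the chain is uniformly ergodic with invariant law $\pi$. Also $\pi\ge2^{-j}\pi P_-^{jl}$ and $\pi P_-^{jl}\to\pi_-$ in total variation, so $\pi_-\ll\pi$.

When $X_0\sim\pi$, the sequence $(Z_k,I_k)$ is stationary and ergodic. Let $\mu$ and $\gamma$ be the mean and variance of $I_0$. If $\gamma=0$, all outcomes equal $\mu$ almost surely. The same then holds from $\pi_-$, and the rule never launches.

Suppose $\gamma>0$. The experiments started from $\pi_-$ and from $\pi$ can be coupled to agree after finitely many intervals. Changing finitely many intervals changes $\hat\tau_N$ by $O(1/N)$ and $N\hat s_N^2$ by $o(1)$, so we may start from $\pi$. Because the system is harmful,
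$$\mathbb E[Z_k(I_k-\mu)\mid\text{history before interval }k]=\tfrac12(f_+-f_-)(X_{kl})\le0 .$$

If $\pi(f_+-f_-)<0$, then $\hat\tau_N$ has a negative limit and the launch probability tends to zero. Otherwise the displayed conditional mean vanishes almost surely. Both arm means then tend to $\mu$, and $N\hat s_N^2\to4\gamma$. The martingale central limit theorem gives $\sqrt N\hat\tau_N\Rightarrow\mathcal N(0,4\gamma)$, so the launch probability tends to $\alpha$. ∎

### B.4 Proof of Theorem 4

Given the OU process at the interval endpoints, the outcomes are independent with a common positive variance. Their spectral density is therefore bounded away from zero. The sequence $I_k-aI_{k-1}$ is uncorrelated beyond lag one, so its spectral density is proportional to $|1+\beta e^{i\omega}|^2$ for some $|\beta|<1$. Thus $(I_k)$ is an invertible ARMA(1,1) process with innovation variance $v$, and
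$$\gamma_k=v\sum_{j\ge0}\psi_j\psi_{j+k},\qquad\psi_0=1,\qquad\psi_j=(a+\beta)a^{j-1}\quad(j\ge1).$$
Since $0<\gamma_1=v(a+\beta)(1+a\beta)/(1-a^2)$, every $\psi_j$ is positive.

As in Lemma 1, $\mathbb E\hat\tau_N^W\to2\mathbb E[W_0m]$ in every beneficial system. By (5), a sign-preserving pair satisfies the hypothesis of Lemma 3. The Cauchy–Schwarz inequality against $Z_0$ then gives
$$\lim_NN\operatorname{Var}(\hat\tau_N^W)=4v\,\mathbb E\Big(\sum_{j\ge0}\psi_jW_j\Big)^2\ge4v\Big(1+\sum_{j\ge1}\psi_j\mathbb E[W_0Z_{-j}]\Big)^2\ge4v .$$

Equality requires $\sum_j\psi_jW_j=Z_0$ and $\mathbb E[W_0Z_{-j}]=0$ for all $j\ge1$. By Lemma 3 and stationarity, each $W_j$ with $j\ge0$ then has mean zero given $Z_{-1},Z_{-2},\dots$. So does $Z_0$, and the design is coin flipping.

Conversely, under coin flipping take
$$W_k=Z_k-(a+\beta)\sum_{j\ge1}(-\beta)^{j-1}Z_{k+j}.$$
These weights satisfy the two constraints and $\sum_j\psi_jW_j=Z_0$, so they attain $4v$. Future coins are independent of $m$, so $2\mathbb E[W_0m]=D$. This is non-negative by Theorem 1. ∎

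## C Proofs for Section 5

### C.1 Proof of Theorem 5

By (2), minimizing $V$ is the same as maximizing $G$.

**Step 1: a Bellman equation with a monotone solution.** Fix $\eta>0$. For a continuous function $h$ on $[-B,B]$, define
$$\mathcal Th(x)=\max_{|u|\le1}\Big\{-ux-\eta|u|+\tfrac{1+u}2h(ax+1)+\tfrac{1-u}2h(ax-1)\Big\}.$$
Let $\mathcal H$ be the set of even, convex, $B$-Lipschitz functions $h$ with $h(0)=0$ for which $x\mapsto h(x+1)-h(x-1)$ is $2$-Lipschitz on $[1-B,B-1]$. This set is non-empty, convex, and compact in the uniform norm.

For $h\in\mathcal H$, the function $\mathcal Th$ is even, convex, and Lipschitz with constant $1+aB=B$. At almost every $x$, its derivative equals that of a maximizing branch. It is thus a convex combination of
$$d_-(x)=-1+ah'(ax+1)\qquad\text{and}\qquad d_+(x)=1+ah'(ax-1).$$
The last condition defining $\mathcal H$ gives $d_+-d_-\ge2-2a>0$. Hence, for almost every $x\in[1-B,B-1]$,
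$$\begin{aligned}0\le(\mathcal Th)'(x+1)-(\mathcal Th)'(x-1)&\le d_+(x+1)-d_-(x-1)\\&=2+a\big[h'(ax+a-1)-h'(ax+1-a)\big]\le2 .\end{aligned}$$
The final inequality uses convexity and $a<1$.

So $h\mapsto\mathcal Th-\mathcal Th(0)$ is a continuous map of $\mathcal H$ into itself. Schauder's theorem gives $h\in\mathcal H$ and $g\in\mathbb R$ with $g+h=\mathcal Th$. Explicitly,
$$g+h(x)=\bar h(x)+(|q(x)|-\eta)^+, \tag{7}$$
where
$$\bar h(x)=\tfrac12[h(ax+1)+h(ax-1)],\qquad q(x)=x-\tfrac12[h(ax+1)-h(ax-1)].$$
The function $q$ is odd and Lipschitz, with $q'\ge1-a>0$ almost everywhere. Let $f$ be $q/\eta$ clipped to $[-1,1]$. Then $f$ is non-decreasing.

**Step 2: an upper bound on $G$.** For any stationary sign sequence, $h(L_1)=\bar h(L_0)+Z_0(L_0-q(L_0))$ and $\mathbb Eh(L_1)=\mathbb Eh(L_0)$. Combining these with (7) gives
$$G=g-\eta\,\mathbb E[Z_0f(L_0)]-\mathbb E\Big[(|q(L_0)|-\eta)^+\big(1+Z_0\operatorname{sign}L_0\big)\Big]. \tag{8}$$
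The last expectation is non-negative, so $G\le g+\eta\Pi$.

For a design, also write $f(L_0)=f(-B)+\int_{-B}^B\mathbf 1\{L_0>c\}f'(c)\,dc$. Since $\mathbb EZ_0=0$, $f'\ge0$ and $\int f'\le2$,
$$-\mathbb E[Z_0f(L_0)]\le R_a,\qquad\text{and so}\qquad G\le g+\eta R_a. \tag{9}$$

**Step 3: attaining the bound.** Let $\mathcal K$ be the compact convex set of laws of $(L,Z)$ on $[-B,B]\times\{\pm1\}$ under which $aL+Z$ has the law of $L$. Each element generates a stationary Markov chain $(L_k,Z_k)$, in which $L_k$ is the discounted imbalance and $\mathbb E[Z_0\mid Z_{-1},\dots]=\mathbb E[Z_0\mid L_0]$. As a function of the law, $G=-\mathbb E[ZL]$ is linear and continuous. The function $\Pi=\mathbb E|\mathbb E[Z\mid L]|$ is convex and lower semicontinuous, being the supremum of $\mathbb E[Zw(L)]$ over continuous $|w|\le1$.

Run the recursion for $L$ from zero, choosing the conditional mean of each sign to attain the maximum in $\mathcal Th$. The average of the first $n$ laws has $G-\eta\Pi=g+O(1/n)$, and its limit points lie in $\mathcal K$. With Step 2, this shows that for every $\eta>0$,
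$$\max_{\mathcal K}(G-\eta\Pi)=g. \tag{10}$$

Let $\Gamma(t)$ be the maximum of $G$ over laws in $\mathcal K$ with $\Pi\le t$. It is concave and non-decreasing on $[0,1]$. On $\mathcal K$,
$$(1-a^2)\mathbb EL_0^2=1-2aG,\qquad 1=\|L_1-aL_0\|_2\le(1+a)\|L_0\|_2 .$$
Hence $G\le1/(1+a)$, which alternation attains. Equality forces $L_1=-L_0$, so that $Z_0=-(1+a)L_0$ and $\Pi=1$. Therefore $\Gamma(\Delta)<\Gamma(1)$, and $\Gamma$ has a supergradient $\eta>0$ at $\Delta$. Use this $\eta$ in Step 1.

Take a maximizer for $\Gamma(\Delta)$. Averaging it with its mirror image, we may assume it is symmetric. Every law in $\mathcal K$ satisfies $G\le\Gamma(\Delta)+\eta(\Pi-\Delta)$. So the maximizer has $\Pi=\Delta$ and maximizes $G-\eta\Pi$. By (10), it has $G=g+\eta\Delta$.

Write $u(L)=\mathbb E[Z\mid L]$. Equation (8) now forces $uf=-|u|$ almost surely, and $u=-\operatorname{sign}L$ where $|q|>\eta$. Since $\Delta>0$ and $q$ is odd, continuous and strictly increasing, there is a unique $b>0$ with $q(b)=\eta$. The function $u$ thus has the form in Definition 3. Call the resulting stationary sequence $Z^*$.

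**Step 4: equal allocation.** Generate $Z^*$ from i.i.d. uniform variables by setting $Z_k=+$ when $U_k\le(1+u(L_k))/2$. Run two copies from different starting points with the same uniforms, and let $e_k=L_k-L_k'$. Since $u$ is non-increasing, $Z_k-Z_k'\in\{0,-2\operatorname{sign}e_k\}$.

Thus $|e_{k+1}|\le\max\{a|e_k|,2\}$, and eventually $|e_k|\le2$. From then on, each disagreement reverses the sign of $e_k$, so disagreements alternate in sign. The partial sums of $Z_k-Z'_k$ are therefore bounded.

It follows that $\limsup_NN^{-1}\sum_{k<N}Z_k$ does not depend on the starting point. It is then a tail function of the uniforms, and so is almost surely constant. For the stationary chain, the ergodic theorem says that the limit exists and has mean $\mathbb EZ^*_0=0$. Hence $Z^*$ is a design.

**Step 5: conclusion.** For $Z^*$ we have $-\mathbb E[Z_0f(L_0)]=\Pi=\Delta$. By (1) and (9), $R_a=R=\Pi=\Delta$. By (9) again, every design with $R_a\le\Delta$ has $G\le g+\eta\Delta=G(Z^*)$. The last two assertions follow from Theorems 1 and 2(a). ∎

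### C.2 Proof of Corollary 1

Put $s=\sqrt{1-a^2}$, so that $\Delta/s\to\delta$ and $1-a\sim s^2/2$. The barrier rule gives $|L_{k+1}|\le\max\{b+1,a|L_k|\}$, so $|L_0|\le b+1$ by stationarity. Since $G=\mathbb E[|u(L_0)|\,|L_0|]$,
$$b\Delta\le G\le(b+1)\Delta. \tag{11}$$
As $G\le1$, the numbers $sb$ are bounded. Pass to any subsequence along which $sb$ has a limit $y\ge0$.

The variables $Y_k=sL_k$ are uniformly bounded, and $Y_1-Y_0=sZ_0-(1-a)Y_0$. Choose $\zeta$ with $\zeta'=(\Phi-\frac12)/\varphi$, so that $\zeta''(x)-x\zeta'(x)=1$. Stationarity and Taylor's formula give
$$0=\mathbb E[\zeta(Y_1)-\zeta(Y_0)]=s\,\mathbb E[u(L_0)\zeta'(Y_0)]+\tfrac{s^2}2+o(s^2).$$

The function $\zeta'$ is odd, and $u(L_0)$ vanishes unless $sb\le|Y_0|\le sb+s$. The expectation on the right is therefore $-\Delta(\zeta'(y)+o(1))$. Dividing by $s^2$ yields $2\delta\zeta'(y)=1$, that is, $\delta=\varphi(y)/(2\Phi(y)-1)$.

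This ratio decreases strictly from $\infty$ to $0$ on $(0,\infty)$, so $y$ does not depend on the subsequence. By (11), $G\to\delta y$. Finally $a^2\le\gamma_1/\gamma_0\le1$, so (2) gives $V(Z^*)/V_{\rm HW}\to1-2\delta y$. ∎
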